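\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\def\D{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\cM{\mathcal{M}}
\def\eps{\varepsilon}
\newcommand{\step}[2]{\par\medskip\noindent\underline{\textbf{Step #1}}: #2\par\noindent}

\begin{document}

\title{Sharp Penalization Rates for Infinite Horizon BSDEs with Oblique Reflection and Square Integrable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the penalization scheme converges for infinite horizon systems of backward stochastic differential equations with oblique reflection. The discount rate is positive, the switching costs are positive constants satisfying the strict triangle inequality, the data are square integrable, and the $i$-th generator is Lipschitz in $(y,z^i)$ with a bounded integrable modulus. In mean square there is no rate: the three components $Y,Z,K$ can converge arbitrarily slowly. In $L^p$, $1<p<2$, the best order for $Y$ is $\min(\frac12,\frac2p-1)$, and we characterize the non-increasing sequences which can bound the error from below. With at least three modes, the best order for $Z$ and $K$ is $\min(\frac14,\frac2p-1)$. No monotone Lipschitz penalty has a better worst-case order for $Y$.
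\end{abstract}

\section{Introduction}
This paper is concerned with the speed at which penalization approximates a system of reflected backward stochastic differential equations (RBSDE for short) of switching type on the half-line.

Let $\I:=\{1,\dots,m\}$ with $m\ge2$, and let $r>0$. The system is, for $i\in\I$ and $t\ge0$,
\begin{equation}\label{rbsde}
\begin{cases}
e^{-rt}Y^i_t=\int_t^{\infty}e^{-rs}f_i(s,Y_s,Z^i_s)\,ds+K^i_\infty-K^i_t-\int_t^{\infty}e^{-rs}Z^i_s\,dB_s,\\[2pt]
Y^i_t\ge\max_{j\ne i}(Y^j_t-g_{ij}),\\[2pt]
\int_0^{\infty}\{Y^i_s-\max_{j\ne i}(Y^j_s-g_{ij})\}\,dK^i_s=0,
\end{cases}
\end{equation}
where $B$ is a Brownian motion, $f_i$ is a random generator and $g_{ij}$ is the cost of passing from mode $i$ to mode $j$. The penalized solution $(Y^n,Z^n,K^n)$ satisfies the first line of \eqref{rbsde}, the other two being replaced by
\begin{equation}\label{pen}
K^{i,n}_t=n\int_0^te^{-rs}\sum_{j=1}^m(Y^{j,n}_s-Y^{i,n}_s-g_{ij})^+\,ds .
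\end{equation}

For one-dimensional RBSDEs, penalization goes back to El Karoui et al. \cite{EK}. For semimartingale obstacles, Gobet and Wang \cite{GW} obtain the order $1/2$ in mean square, and the order $1$ when the reflecting process has a bounded density. Quadratic generators are treated in \cite{JLZ}.

Systems of switching type were introduced by Hamad\`ene and Jeanblanc \cite{HJ} and solved in finite horizon in \cite{HT,HZ,CEK}. The scheme \eqref{pen} is the one of Hu and Tang \cite{HT}. Liang \cite{Li} relates it to switching at Poisson times, and convergence results in wider settings can be found in \cite{Kl,CR}. El Asri and Ourkiya \cite{EO} use it for the infinite horizon system \eqref{rbsde}. They work with square integrable data and an integrable Lipschitz modulus, and they state convergence of the three components in mean square, without a rate, when $f_i$ depends on $(y^i,z^i)$ only. The closest quantitative results are those of Reisinger and Zhang, who prove first order convergence for finite-dimensional monotone systems \cite{RZ1} and give rates for elliptic quasi-variational inequalities \cite{RZ2}. See also \cite[Appendix B]{PWW} for Markovian switching. To our knowledge, no rate and no lower bound was known for switching systems with non-Markovian square integrable data, even in finite horizon.

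Our contribution is to show how far the convergence statement of \cite{EO} can be improved under the hypotheses of that paper, namely $\mathbf{[H1]}$ and $\mathbf{[H2]}$ below, with $r>0$. The generator may depend on all of $y$, without any monotonicity. In mean square the statement cannot be improved at all: every sequence tending to zero is eventually a lower bound for the three errors, for some fixed generator. Rates appear when the errors are measured in $L^p(\Omega)$ with $p<2$, and the best orders are the following.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
 & $1<p\le\frac43$ & $\frac43<p\le\frac85$ & $\frac85<p<2$ & $p=2$\\ \hline
$Y$, $m\ge2$ & $\frac12$ & $\frac2p-1$ & $\frac2p-1$ & no rate\\
$Z$ and $K$, $m\ge3$ & $\frac14$ & $\frac14$ & $\frac2p-1$ & no rate
\end{tabular}
\end{center}
Except in the two cells with order $\frac14$, where a logarithmic gap remains, we identify exactly the non-increasing sequences that can bound the error from below. For instance, for $Y$ and $p\le\frac43$ they are the square summable ones. With two modes, $Z$ and $K$ converge at least at the order given for $Y$. Finally, the worst-case order for $Y$ cannot be improved by using another monotone penalty with Lipschitz constant of order $n$.

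The reason for the order $\frac2p-1$ is that each switch adds to the error, and the number of switches grows with the size of the data. The reason for the order $\frac14$ is that a small accumulated error can make one mode follow the wrong one of two almost equivalent modes.

For the upper bounds we dilate the solution slightly, so that it violates its active constraints. With a constant factor this is a form of the strict supersolution argument for quasi-variational inequalities \cite{Is,RZ1}. The new point is to let the factor solve a random differential equation, which gives a pathwise square summable bound. The loss of a square root in passing from $Y$ to $Z$ is familiar from upper bounds for time discretization \cite{CEK2}.

Section 2 contains the notations and assumptions. In Section 3 we prove well-posedness and the error estimate. In Section 4 we construct examples of slow convergence. The main results are stated and proved in Section 5.

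\section{Notations and Assumptions}
Let $B$ be a $d$-dimensional Brownian motion on a complete probability space, with first coordinate $B^1$ and augmented natural filtration $(\F_t)_{t\ge0}$. We write $\E_t$ for $\E[\,\cdot\,|\F_t]$ and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. We use the Euclidean norm on $\R^d$ and the maximum norm on $\R^m$, whose canonical basis is $(e_i)$, and we set $|Z|:=\max_i|Z^i|$. For a process $X$, let
\[
X^*:=\sup_{t\ge0}|X_t|,\qquad |X|_1:=\int_0^\infty|X_t|\,dt,\qquad |X|_2:=\Big(\int_0^\infty|X_t|^2dt\Big)^{1/2}.
\]
We use the following spaces of scalar or vector valued processes:
\begin{itemize}
\item[-] $\cS^p$, the continuous adapted processes with $\|X\|_{\cS^p}:=\|X^*\|_p<\infty$;
\item[-] $\cM^p$, the progressively measurable processes with $\|X\|_{\cM^p}:=\|\,|X|_2\|_p<\infty$;
\item[-] $\mathcal K^2$, the elements of $\cS^2$ which start from $0$ and have non-decreasing components.
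\end{itemize}
Let $u:[0,\infty)\to[0,\infty)$ be deterministic, bounded and integrable, hence square integrable. Throughout the paper $r>0$, and we make the following assumptions.
\begin{itemize}
\item[$\mathbf{[H1]}$] Each $f_i(\cdot,y,z)$ is progressively measurable, and
\begin{itemize}
\item[(i)] $f^0:=(f_i(\cdot,0,0))_{i\in\I}$ belongs to $\cM^2$;
\item[(ii)] $|f_i(t,y,z)-f_i(t,y',z')|\le u(t)(|y-y'|+|z-z'|)$ for $y,y'\in\R^m$ and $z,z'\in\R^d$.
\end{itemize}
\item[$\mathbf{[H2]}$] The costs are constants such that
\begin{itemize}
\item[(i)] $g_{ii}=0$ and $\gamma:=\min_{i\ne j}g_{ij}>0$;
\item[(ii)] $\sigma:=\min\{g_{ij}+g_{jl}-g_{il}:\ i\ne j,\ j\ne l\}>0$.
\end{itemize}
\end{itemize}
The state process of \cite{EO} is absorbed here in the dependence of $f$ on $\omega$. We put $\bar g:=\max g_{ij}$. Unless otherwise stated, the positive constants $c$ and $C$ depend only on $m,r,g,u$ and the exponent $p$.

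Let $\D:=\{y\in\R^m:\ y^i\ge y^j-g_{ij}\text{ for all }i,j\}$. A solution of \eqref{rbsde} is sought in $\cS^2\times\cM^2\times\mathcal K^2$. For a solution we set
\[
F^i_t:=f_i(t,Y_t,Z^i_t),\qquad S^{ij}_t:=Y^i_t-Y^j_t+g_{ij}\ge0 .
\]
Note that $F\in\cM^2$. Mode $i$ is \emph{in contact} when $S^{ij}=0$ for some $j\ne i$.

A map $P:\R^m\to\R^m$ is a \emph{monotone penalty} if
\begin{equation}\label{mono}
P_i(y)\le P_i(y')\quad\text{whenever}\quad y^i-y'^i=\max_j\,(y^j-y'^j).
\end{equation}
This holds as soon as $P_i$ is a non-decreasing function of the differences $y^j-y^i$. The associated BSDE, to be solved in $\cS^2\times\cM^2$, is
\begin{equation}\label{pbsde}
e^{-rt}\tilde Y^i_t=\int_t^\infty e^{-rs}\big[f_i(s,\tilde Y_s,\tilde Z^i_s)+P_i(\tilde Y_s)\big]ds-\int_t^\infty e^{-rs}\tilde Z^i_s\,dB_s .
\end{equation}
The map $\psi_i(y):=\sum_j(y^j-y^i-g_{ij})^+$ is a monotone penalty. It is $2m$-Lipschitz and vanishes on $\D$. The pair $(Y^n,Z^n)$ is the solution of \eqref{pbsde} for $P=n\psi$, and $K^n$ is given by \eqref{pen}. We write $\delta:=Y-Y^n$ and $\delta Z:=Z-Z^n$.

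We shall often use the following consequence of Tanaka's formula, obtained by induction from $x\vee y=x+(y-x)^+$. If $U^0,\dots,U^l$ are continuous semimartingales and $J_t$ is the smallest index maximizing $U^j_t$, then
\begin{equation}\label{max}
d\big(\max_jU^j_t\big)\ge\sum_j1_{\{J_t=j\}}\,dU^j_t ,
\end{equation}
in the sense that the difference of the two sides is the differential of a non-decreasing process. When $0$ is one of the processes, we take it as $U^0$.

\section{Existence, Uniqueness and Error Estimates}
\subsection{A priori estimates}
The first lemma is a half-line version of the usual $L^p$ estimates (compare \cite{BDHPS}).

\begin{lemma}\label{scalar}
Let $1<p\le2$. Let $W\in\cS^2$ be a non-negative semimartingale with local martingale part $\int\zeta\,dB$, such that
\begin{equation}\label{sub}
-dW\le\big(\alpha+\beta+h+uW+u|\zeta|-rW\big)dt-\zeta\,dB ,
\end{equation}
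where $\alpha,\beta,h$ are non-negative, progressively measurable and locally integrable.
\begin{itemize}
\item[(a)] $\|W\|_{\cM^p}+\|\zeta\|_{\cM^p}\le C\big\|W^*+|\alpha|_1+|\beta|_2+|Wh|_1^{1/2}\big\|_p$.
\item[(b)] If $h=0$, then $\|W\|_{\cS^p}+\|W\|_{\cM^p}+\|\zeta\|_{\cM^p}\le C\big\||\alpha|_1+|\beta|_2\big\|_p$.
\item[(c)] If $h=\beta=0$ and $u=0$, then $W_t\le\E_t\int_t^\infty\alpha_s\,ds$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $A$ be the random variable on the right-hand side, and let $\tau$ be a bounded stopping time such that $\int_0^\tau|\zeta|^2dt$ is bounded. Apply It\^o's formula to $W^2$, and use $2W\beta\le rW^2+\beta^2/r$ and $2uW|\zeta|\le2u^2W^2+\frac12|\zeta|^2$. This gives
\[
\int_0^\tau\Big(rW^2+\frac12|\zeta|^2\Big)dt\le CA^2+2\Big|\int_0^\tau W\zeta\,dB\Big| .
\]
Raise this to the power $p/2$ and take expectations. By the Burkholder--Davis--Gundy (BDG) inequality, the last term contributes at most $C\,\E[(W^*)^{p/2}(\int_0^\tau|\zeta|^2dt)^{p/4}]$, which is absorbed by Young's inequality. Then let $\tau\uparrow\infty$.

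(b) We may assume that $A:=|\alpha|_1+|\beta|_2\in L^p$. Let $\Q$ be the Girsanov measure with kernel $u\zeta/|\zeta|$ (zero where $\zeta=0$), and let $\Gamma$ be its density process. Since $u$ is deterministic and square integrable, $\E_t[(\Gamma_\infty/\Gamma_t)^s]\le C_s$ for all $s\ge1$. The process
\[
e^{\int_0^t(u-r)}W_t+\int_0^te^{\int_0^s(u-r)}(\alpha_s+\beta_s)\,ds
\]
is a local $\Q$-submartingale dominated by $C(W^*+A)\in L^1(\Q)$, and its first term tends to $0$. Hence, for $1<q<p$,
\[
W_t\le C\,\E^{\Q}_t[A]\le C\,(\E_t[A^q])^{1/q}.
\]
Doob's inequality in $L^{p/q}$ bounds $\|W\|_{\cS^p}$, and (a) gives the rest.

(c) The process $e^{-rt}W_t+\int_0^te^{-rs}\alpha_s\,ds$ is a local submartingale. Localize, and pass to the limit by dominated and monotone convergence.
\end{proof}

The second lemma is the classical Lewy--Stampacchia bound.

\begin{lemma}\label{LS}
For any solution of \eqref{rbsde} we have $dK^i_t=e^{-rt}k^i_t\,dt$, where $0\le k^i\le2|F|$ and $k^i=0$ when mode $i$ is not in contact.
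\end{lemma}
\begin{proof}
Let $j\ne i$. Since $S^{ij}\ge0$, Tanaka's formula shows that $\int1_{\{S^{ij}=0\}}dS^{ij}$ is non-decreasing. On $\{S^{ij}=0\}$ we have $S^{jl}\ge S^{il}+\sigma>0$ for all $l\ne j$, so $dK^j$ does not charge this set. Therefore $e^{rt}dK^i\le(F^j-F^i-rg_{ij})\,dt$ on $\{S^{ij}=0\}$. These sets carry $dK^i$ as $j$ varies.
\end{proof}

\subsection{Existence and uniqueness}
The argument in \cite{EO} takes $r$ large and $\int u^2$ small. We need well-posedness without these restrictions, and we deduce it from the following finite horizon theorem of \cite{CEK}. If the costs satisfy $\mathbf{[H2]}$, and the $i$-th generator is uniformly Lipschitz in $(y,z^i)$ and square integrable at $(0,0)$, then the obliquely reflected system on $[0,T]$ with terminal value $0$ has a solution in $\cS^2\times\cM^2\times\mathcal K^2$. For Lipschitz systems without reflection we use \cite{PP}.

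\begin{proposition}\label{wp}
Under $\mathbf{[H1]}$ and $\mathbf{[H2]}$, the RBSDE \eqref{rbsde} and the BSDE \eqref{pbsde} with $P=n\psi$ have unique solutions. The solution of \eqref{rbsde} satisfies
\begin{equation}\label{apriori}
\big\||Y|+|Z|+|F|+|k|\big\|_{\cM^2}\le C\|f^0\|_{\cM^2}.
\end{equation}
If $f^0$ vanishes after a deterministic time $T$, then so do $Y,Z,Y^n$ and $Z^n$.
\end{proposition}
\begin{proof}
We treat the two equations together. In the penalized case we drop the index $n$, we set $k:=n\psi(Y)$, so that $|k|\le2mn|Y|$, and we let the constants depend on $n$.

\step{1}{Stability of $Y$.}
Consider two solutions of the same equation, with generators $f$ and $f+\phi$, where $\phi\in\cM^2$. We mark the second one with primes. We claim that
\begin{equation}\label{stab}
\|Y-Y'\|_{\cS^2}+\|Y-Y'\|_{\cM^2}\le C\|\phi\|_{\cM^2}.
\end{equation}
In the penalized case, \eqref{mono} and \eqref{max} show that $W=|Y-Y'|$ satisfies \eqref{sub} with $\alpha=h=0$ and $\beta=|\phi|$, so Lemma \ref{scalar}(b) applies.

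In the reflected case fix $\theta>0$. Let $W$ be the maximum of $0$ and of the $2m$ processes $U^i:=(1+\theta)Y^i-Y'^i$ and $U'^i:=(1+\theta)Y'^i-Y^i$. If $S^{ij}=0$ with $j\ne i$, then $U^j-U^i\ge\theta g_{ij}>0$. So $dK^i$ does not charge $\{U^i=W\}$, and likewise $dK'^i$ does not charge $\{U'^i=W\}$. Since $|Y-Y'|\le W+\theta(|Y|+|Y'|)$, we get \eqref{sub} with $\alpha=h=0$ and
\[
\beta=|\phi|+\theta\big[|F|+|F'|+u(|Y|+|Y'|+|Z|+|Z'|)\big].
\]
The bracket belongs to $\cM^2$. Lemma \ref{scalar}(b) and Fatou's lemma give \eqref{stab} as $\theta\downarrow0$.

\step{2}{Stability of $Z$.}
By \eqref{stab}, $\liminf_{T\to\infty}\E|Y_T-Y'_T|^2=0$. It\^o's formula for $(Y^i-Y'^i)^2$ then yields
\begin{equation}\label{stabZ}
\|Z-Z'\|^2_{\cM^2}\le C\|\phi\|_{\cM^2}\big\||F|+|F'|+|k|+|k'|\big\|_{\cM^2}.
\end{equation}
Taking $\phi=0$ gives uniqueness. For $\phi=-f^0$ the primed equation has the zero solution. So $\|Y\|_{\cM^2}\le C\|f^0\|_{\cM^2}$ and, by the bound on $k$, $\|Z\|_{\cM^2}^2\le C\|f^0\|_{\cM^2}(\|f^0\|_{\cM^2}+\|Z\|_{\cM^2})$. This proves \eqref{apriori}.

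\step{3}{Existence.}
Solve the finite horizon equation on $[0,T]$ with generator $f_i-ry^i$ and terminal value $0$. Extend $(Y,Z)$ by $0$ and discount the reflecting process. This is a solution on the half-line for the generator $f-f^01_{(T,\infty)}$, which also proves the last assertion. By \eqref{apriori}--\eqref{stabZ}, as $T\to\infty$ the first components converge in $\cS^2\cap\cM^2$ and the second ones in $\cM^2$. By the equation, the third ones converge in $\cS^2$. The equation, the constraint and the minimality condition are preserved under these limits, the last one by almost sure uniform convergence along a subsequence.
\end{proof}

\subsection{The error estimate}
\begin{proposition}\label{error}
Assume $\mathbf{[H1]}$ and $\mathbf{[H2]}$. There are random variables $\xi\ge1$, $D_n\ge0$ and $\Theta_1\ge\Theta_2\ge\dots\ge0$ such that $\|\xi\|_2\le1+C\|f^0\|_{\cM^2}$,
\begin{equation}\label{theta}
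\Theta_n\le\xi,\qquad\sum_{n\ge1}\Theta_n^2\le\frac8\gamma\,\xi^3\qquad\text{a.s.},
\end{equation}
and, for every $1<p\le2$ and $n\ge1$,
\begin{align}
\|Y-Y^n\|_{\cS^p}+\|D_n\|_p&\le C\|\Theta_n\|_p,\label{errY}\\
\|Z-Z^n\|_{\cM^p}+\|K-K^n\|_{\cS^p}&\le C\|(\xi D_n)^{1/2}\|_p.\label{errZ}
\end{align}
If $m=2$, the left-hand side of \eqref{errZ} is also at most $C\|\Theta_n\|_p+Cn^{-1/2}\|\xi\|_p$.
\end{proposition}
\begin{proof}
We proceed in four steps.

\step{1}{The dilation factor.}
Let $H:=|Y|+|Z|+|F|+|k|$, $\xi_t:=(1+\int_0^tH_s^2ds)^{1/2}$ and $\xi:=\xi_\infty$. The bound on $\|\xi\|_2$ follows from \eqref{apriori}. Define an adapted non-decreasing process $x^n$ by
\begin{equation}\label{ode}
\dot x^n_t=\xi_t^{-1}(H_t-n\gamma x^n_t)^+,\qquad x^n_0=0,
\end{equation}
and set
\[
\theta_t:=1\wedge x^n_t,\qquad\Theta_n:=\xi\,\theta_\infty\le\xi .
\]
By comparison for \eqref{ode}, $\Theta_n$ is non-increasing in $n$.

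For $\lambda>0$ put $\eta(\lambda):=\int_0^\infty(H_t-\lambda)^+\xi_t^{-1}dt$. This function is non-increasing, and
\[
\int_0^\infty\eta(\lambda)\,d\lambda=\frac12\int_0^\infty H_t^2\,\xi_t^{-1}dt=\xi-1 .
\]
Once $x^n$ has reached $\lambda/(n\gamma)$, its derivative is at most $(H_t-\lambda)^+/\xi_t$. Hence $x^n_\infty\le\lambda/(n\gamma)+\eta(\lambda)$. Taking $\lambda=n\gamma s/2$, we see that $x^n_\infty>s$ implies $\eta(n\gamma s/2)>s/2$. Thus
\[
\#\{n\ge1:\ x^n_\infty>s\}\le\frac{2}{\gamma s}\,\mathrm{Leb}\{\lambda>0:\ \eta(\lambda)>s/2\}.
\]
Multiplying by $2s$ and integrating over $s>0$ gives $\sum_n(x^n_\infty)^2\le\frac8\gamma\int_0^\infty\eta\,d\lambda\le8\xi/\gamma$. This proves \eqref{theta}. By considering separately the cases $\theta_t<1$ and $\theta_t=1$, we also have
\begin{equation}\label{excess}
(H_t-n\gamma\theta_t)^+\le\xi_t\dot\theta_t+\theta_tH_t\qquad\text{for a.e. }t .
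\end{equation}

\step{2}{The estimate for $Y$.}
Let $G^i:=Y^i-Y^1$, so that $|G|\le\bar g\wedge2H$. Define
\[
\hat Y^i:=Y^i+\theta G^i,\qquad\hat Z^i:=Z^i+\theta(Z^i-Z^1).
\]
By the product rule and $\mathbf{[H1]}$,
\[
-d\hat Y^i=\big[f_i(t,\hat Y,\hat Z^i)+k^i+v^i-r\hat Y^i\big]dt-\hat Z^i\,dB,\qquad|v^i|\le C\theta H+\bar g\dot\theta .
\]
Moreover $\hat Y^j-\hat Y^i=(1+\theta)(Y^j-Y^i)$. So $\psi_i(\hat Y)\ge\gamma\theta$ whenever mode $i$ is in contact, and Lemma \ref{LS} gives
\begin{equation}\label{key}
k^i\le n\psi_i(\hat Y)+(H-n\gamma\theta)^+ .
\end{equation}
Let $W$ be the maximum of $0$ and of the $2m$ processes $\hat Y^i-Y^{i,n}$ and $Y^{i,n}-Y^i$, and let $\int\zeta\,dB$ be its martingale part. Both $|\delta|$ and $|\hat Y-Y^n|$ are at most $W+\theta|G|$. We now use \eqref{mono}.
\begin{itemize}
\item[-] Where $W=\hat Y^i-Y^{i,n}$ we have $\psi_i(\hat Y)\le\psi_i(Y^n)$. By \eqref{key}, $k^i-n\psi_i(Y^n)\le(H-n\gamma\theta)^+$.
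\item[-] Where $W=Y^{i,n}-Y^i$ we have $\psi_i(Y^n)\le\psi_i(Y)=0$, so $n\psi_i(Y^n)-k^i\le0$.
\end{itemize}
By \eqref{max} and \eqref{excess}, $W$ satisfies \eqref{sub} with $h=0$, $\alpha_t=C\xi_t\dot\theta_t$ and $\beta=C\theta H$. We have
\[
|\alpha|_1+|\beta|_2+(\theta G)^*+|\theta G|_2\le C\Theta_n .
\]
Lemma \ref{scalar}(b) therefore yields
\begin{equation}\label{allY}
\|\delta\|_{\cS^p}+\|\delta\|_{\cM^p}+\|W\|_{\cS^p}+\|W\|_{\cM^p}+\|\zeta\|_{\cM^p}\le C\|\Theta_n\|_p .
\end{equation}
This proves \eqref{errY} with $D_n:=\Theta_n+|\delta|_2+|W|_2$.

\step{3}{The estimate for $Z$ and $K$.}
The process $\delta^i+W$ is non-negative, and its martingale integrand is $\delta Z^i+\zeta$. Since $\psi_i\ge0$, it satisfies \eqref{sub} with the same $\alpha$, with $h=k^i$, and with
\[
\beta':=\beta+u(|\delta|+W+2|\zeta|)
\]
in place of $\beta$. By the Cauchy--Schwarz inequality, $|(\delta^i+W)k^i|_1\le\xi D_n$. Also $\Theta_n\le(\xi D_n)^{1/2}$. So Lemma \ref{scalar}(a) and \eqref{allY} give the bound on $\delta Z$ in \eqref{errZ}. Next,
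\begin{equation}\label{Kformula}
K^i_t=Y^i_0-e^{-rt}Y^i_t-\int_0^te^{-rs}f_i(s,Y_s,Z^i_s)\,ds+\int_0^te^{-rs}Z^i_s\,dB_s,
\end{equation}
and the same formula holds for the penalized solution. By the BDG inequality, $\|K-K^n\|_{\cS^p}\le C(\|\delta\|_{\cS^p}+\|\delta Z\|_{\cM^p})$. This completes the proof of \eqref{errZ}.

\step{4}{Two modes.}
Let $m=2$ and $V:=\max(-\delta^1,-\delta^2)$. Its martingale integrand $\zeta'$ equals $-\delta Z^1$ or $-\delta Z^2$ at each time. As in Step 2, $-dV\le(u|\delta|+u|\zeta'|-rV)dt-\zeta'dB$. Since $G^1=0$, we have $V+W\ge0$. This sum satisfies \eqref{sub} with $\alpha$, $\beta'$ and $h=0$, and Lemma \ref{scalar} gives $\|\zeta'\|_{\cM^p}\le C\|\Theta_n\|_p$.

Now let $\Delta:=\delta^1-\delta^2$. On $\{\Delta>0\}$ we have $\psi_2(Y^n)=0$, and $\psi_1(Y^n)=\Delta$ if in addition $k^1>0$. The symmetric statements hold on $\{\Delta<0\}$. Moreover $|\delta Z^1|+|\delta Z^2|\le2|\zeta'|+|\delta Z^1-\delta Z^2|$. Hence $|\Delta|$ satisfies \eqref{sub} with the three sources
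\[
0,\qquad2u(|\delta|+|\zeta'|),\qquad h=(|k|-n|\Delta|)^+ .
\]
Here $|\Delta h|_1\le\xi^2/(4n)$. By the occupation formula, the martingale integrand of $|\Delta|$ has norm $|\delta Z^1-\delta Z^2|$ almost everywhere. Lemma \ref{scalar}(a) gives the required bound on $\delta Z^1-\delta Z^2$, hence on $\delta Z$ and on $K-K^n$.
\end{proof}

\section{Examples of Slow Convergence}
In this section $m\ge2$, $r>0$ and the costs satisfying $\mathbf{[H2]}$ are arbitrary and fixed. The constants do not depend on the prescribed sequence $(\eps_n)$, which is always non-negative and non-increasing.

A \emph{reward process} is a generator $f\in\cM^2$ which does not depend on $(y,z)$ and vanishes after time $4$. It satisfies $\mathbf{[H1]}$ with $u=0$. We begin with some facts about such generators.

Whenever $f$ does not depend on $y$, the process $\max(0,-\delta^1,\dots,-\delta^m)$ satisfies \eqref{sub} with zero sources, so $\delta^i\ge0$. For a reward process we have in addition
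\begin{equation}\label{erreq}
-d\delta^i=\Big[k^i-n\sum_{l\ne i}(\delta^i-\delta^l-S^{il})^+-r\delta^i\Big]dt-\delta Z^i\,dB,\qquad0\le\delta^i_t\le\E_t\int_t^\infty k^i_s\,ds .
\end{equation}
By \eqref{Kformula}, $K^i_\infty-K^{i,n}_\infty=\delta^i_0+\int_0^4e^{-rs}\delta Z^i_s\,dB_s$. Subtracting the mean and using the Doob and BDG inequalities, we get
\begin{equation}\label{ZK}
\|Z-Z^n\|_{\cM^p}\le C\|K-K^n\|_{\cS^p},\qquad1<p\le2 .
\end{equation}

Solutions can be prescribed. Let $dY=b\,dt+Z\,dB$ be a bounded $\D$-valued process which vanishes after time $4$, with $b,Z\in\cM^2$. Let $k\in\cM^2$ be such that $k^i\ge0$, and $k^i=0$ when mode $i$ is not in contact. Then $(Y,Z,\int e^{-rt}k\,dt)$ is the solution for the reward process
\begin{equation}\label{inverse}
f=rY-b-k .
\end{equation}
We shall use the points $q^i:=(g_{i1},\dots,g_{im})\in\D$. At $q^i$ we have $S^{il}=0$ for all $l$, and $S^{i'l}\ge\sigma$ for $i'\ne i$ and $l\ne i'$.

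Finally, for a non-negative sequence $a=(a_j)_{j\ge0}$, let $\kappa_a:=\sum_j2^{j+2}a_j1_{(2^{-j-2},2^{-j-1}]}$. Then
\begin{equation}\label{kappa}
\int_0^1\kappa_a=\sum_ja_j,\qquad\int_0^1\kappa_a^2=4\sum_j2^ja_j^2,\qquad\int_0^{1/n}\kappa_a\ge a_j\quad\text{if }n\le2^{j+1}.
\end{equation}

\subsection{A single switch}
\begin{proposition}\label{exA}
If $\sum_n\eps_n^2<\infty$, there is a deterministic reward process such that $Y^1_0-Y^{1,n}_0\ge e^{-m-r}\eps_n$ for all $n$.
\end{proposition}
\begin{proof}
Let $a_j:=\eps_{2^j}$. By Cauchy condensation and \eqref{kappa}, $\kappa_a\in L^2$. Use \eqref{inverse} with $Y_t=q^1$ on $[0,1]$, $Y_t=(2-t)^+q^1$ afterwards, and $k=\kappa_ae_1$. The sum in \eqref{erreq} is at most $m\delta^i$. Hence, for $2^j\le n<2^{j+1}$,
\[
\delta^1_0\ge\int_0^{1/n}e^{-(mn+r)t}\kappa_a(t)\,dt\ge e^{-m-r}a_j\ge e^{-m-r}\eps_n.\qedhere
\]
\end{proof}

\begin{remark}\label{bounded}
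The same lower bound occurs with bounded $f^0$ if the generator may depend on $z$. Let $M$ be the martingale $\int\kappa_a\,dB^1$ stopped at its exit time $\tau$ from $(-1,1)$. Take $Y=q^1+M\,(1,\dots,1)$ on $[0,1]$, $Y_t=(2-t)^+Y_1$ afterwards, and $k=\kappa_a1_{[0,\tau]}e_1$. This is the solution for
\[
f_i(t,z)=rY^i_t+Y^i_11_{(1,2]}(t)-z_11_{\{i=1\}}1_{[0,1]}(t),
\]
where $z_1$ is the first coordinate of $z$. With $d\Q=e^{-B^1_1-1/2}d\P$, the argument above gives $\delta^1_0\ge e^{-m-r}\Q(\tau>1/n)\,\eps_n$, and $\Q(\tau>1/n)\to1$.
\end{remark}

\subsection{Many switches}
A monotone Lipschitz penalty hardly reacts to rapidly oscillating rewards.

\begin{lemma}\label{blind}
Let $P$ be a monotone $L$-Lipschitz penalty and $f$ a reward process. Let $\Phi$ be a bounded, adapted, absolutely continuous $\R^m$-valued process which vanishes after time $4$, with $\dot\Phi\in\cM^2$. If $\tilde Y$ and $\tilde Y'$ solve \eqref{pbsde} for $f$ and for $f+r\Phi-\dot\Phi$, then
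\[
|\tilde Y'_t-\Phi_t-\tilde Y_t|\le L\,\E_t\int_t^\infty|\Phi_s|\,ds .
\]
\end{lemma}
\begin{proof}
Let $U:=\tilde Y'-\Phi-\tilde Y$. Up to a martingale, $-dU=[P(\tilde Y')-P(\tilde Y)-rU]dt$. Replacing $P(\tilde Y')$ by $P(\tilde Y'-\Phi)$ costs at most $L|\Phi|$. By \eqref{mono} and \eqref{max}, Lemma \ref{scalar}(c) applies to $|U|$ with $\alpha=L|\Phi|$.
\end{proof}

The reflected solution, on the other hand, gains a fixed amount from each oscillation.

\begin{lemma}\label{gain}
Let $N\in L^2(\F_1)$ take values in $\{0,1,2,\dots\}$. Put
\[
\Phi_t:=2\bar g\sin(2\pi Nt)1_{[1,2]}(t)\,e_1,\qquad f^N:=r\Phi-\dot\Phi .
\]
Then $\|f^N\|_{\cM^2}\le C\|N\|_2$, and the solution of \eqref{rbsde} for $f^N$ satisfies $Y^1_1\ge e^{-r}\bar gN$.
\end{lemma}
\begin{proof}
The first assertion is clear. The processes $R^i_t:=e^{-rt}(Y^i_t-\Phi^i_t)=\E_t[K^i_\infty-K^i_t]$ are non-negative supermartingales, which settles the case $N=0$. Otherwise let $t_1<\dots<t_{2N}$ be the extrema of $\Phi^1$ in $(1,2)$. They are $\F_1$-measurable. Since $Y\in\D$,
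\[
R^2_{t_l}\ge R^1_{t_l}+e^{-2r}\bar g\quad(l\text{ odd}),\qquad R^1_{t_l}\ge R^2_{t_l}+e^{-2r}\bar g\quad(l\text{ even}).
\]
Conditioning on $\F_1$ and chaining these inequalities from $t_2$ to $t_{2N}$, we obtain $R^1_1\ge(2N-1)e^{-2r}\bar g$. As $Y^1_1=e^rR^1_1$, the lemma follows.
\end{proof}

\begin{proposition}\label{exB}
Suppose that $\frac43<p<2$ and $\sum_nn^{1-p}\eps_n^p<\infty$, or that $p=2$ and $\eps_n\to0$. There is a reward process such that, for all large $n$,
\[
\min\big(\|Y-Y^n\|_{\cS^p},\ \|Z-Z^n\|_{\cM^p},\ \|K-K^n\|_{\cS^p}\big)\ge c\,\eps_n .
\]
\end{proposition}
\begin{proof}
The sequence $n^{-1/2}$ satisfies the hypothesis, so we may assume $\eps_n\ge n^{-1/2}$. We use $f^N$. Lemma \ref{blind}, with $f=0$ and $L=2mn$, gives $|Y^n_1|\le4mn\bar g$. Lemma \ref{gain} gives $\min_iY^i_1\ge e^{-r}\bar gN-\bar g$. With $A:=\lceil10me^r\rceil$, it follows that
\begin{equation}\label{tail}
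\min_i\delta^i_1\ge\tfrac12e^{-r}\bar g\,N1_{\{N\ge An\}} .
\end{equation}
Set $w_j:=(2^{-j}\eps_{2^j})^p$ if $p<2$, and $w_j:=4^{-j}(\eps_{2^j}^2-\eps_{2^{j+1}}^2)$ if $p=2$. In both cases $\sum_j4^jw_j<\infty$. Choose $j_0$ with $\sum_{j\ge j_0}w_j\le1$. Let $N$ be a function of $B^1_1$ which equals $A2^{j+1}$ with probability $w_j$ for $j\ge j_0$, and $0$ otherwise. Then $N\in L^2$, and for $2^j\le n<2^{j+1}$ with $j\ge j_0$,
\[
\|N1_{\{N\ge An\}}\|_p\ge\eps_{2^j}\ge\eps_n .
\]
Together with \eqref{tail}, this is the bound for $Y$.

At an index minimizing $\delta^i$, the sum in \eqref{erreq} vanishes. So \eqref{max} gives
\[
e^{-r}\min_i\delta^i_1\le\min_i\delta^i_0+\int_0^1e^{-rt}\zeta_t\,dB_t\qquad\text{with }|\zeta|\le|\delta Z| .
\]
By the BDG inequality, $c\,\eps_n\le|\delta_0|+C\|\delta Z\|_{\cM^p}$ for large $n$. Now $|\delta_0|\le C\|\Theta_n\|_{4/3}$ by \eqref{errY}. Since $(\Theta_n)$ is non-increasing, \eqref{theta} shows that $n^{1/2}\Theta_n$ tends to $0$ a.s. and is dominated by $C\xi^{3/2}\in L^{4/3}$. Hence $|\delta_0|=o(n^{-1/2})=o(\eps_n)$. This gives the bound for $Z$, and \eqref{ZK} gives the one for $K$.
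\end{proof}

\subsection{Three modes}
\begin{proposition}\label{exC}
Let $m\ge3$ and $\sum_nn^{-2/3}\eps_n^{4/3}<\infty$. There is a reward process, with $|f|_2$ bounded, such that $\|Z-Z^n\|_{\cM^1}\ge\eps_n/12$ for all large $n$.
\end{proposition}
\begin{proof}
After time $1$ we create an error in mode $1$. Before time $1$, the true mode $2$ follows mode $1$, which carries a small random oscillation. Because of the error, the penalized mode $2$ follows the remaining modes, which are deterministic.

\step{1}{The construction.}
We may assume $\eps_n\ge n^{-1/2}$. Put
\[
a_j:=2^{-j/3}\eps_{2^j}^{2/3},\qquad\ell_j:=2^ja_j^2,\qquad A:=3e^{2m+3r}.
\]
The sequence $(a_j)$ is decreasing and summable, and $\sum_j\ell_j<\infty$ by condensation. Moreover
\begin{equation}\label{al}
a_j\ell_j=\eps_{2^j}^2,\qquad\ell_j/a_j=2^ja_j\ge2^{j/3}.
\end{equation}
Fix $j_0\ge2$ with $\sum_{j\ge j_0}\ell_j\le\frac12$ and $A\sum_{j\ge j_0}a_j\le\sigma$, and redefine $a_j:=0$ for $j<j_0$. Let $\kappa$ be $A\kappa_a$ plus the non-negative multiple of $1_{(1/2,1]}$ which makes $\int_0^1\kappa=\sigma$. By \eqref{kappa}, $\kappa\in L^2$. Let $I(s):=\int_0^s\kappa$.

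For $j\ge j_0$ let $t_j:=1-\sum_{j'\ge j}\ell_{j'}\ge\frac12$, and let $\chi_j$ be the symmetric tent function of height $1$ on $[t_j,t_{j+1}]$. Define
\[
M_t:=\sum_{j\ge j_0}a_j\chi_j(t)\sin^2\big(B^1_t/\sqrt{a_j}\big),\qquad0\le t\le1 .
\]
Then $M$ is continuous, $M_1=0$, $0\le M\le\sigma$, and $M\le a_j$ on $[t_j,1]$. By It\^o's formula $dM=b'dt+\nu\,dB^1$, where on $[t_j,t_{j+1}]$
\[
|b'|\le1+2a_j/\ell_j\le3,\qquad\nu=\sqrt{a_j}\,\chi_j\sin\big(2B^1/\sqrt{a_j}\big).
\]
We prescribe the solution as follows:
\[
\begin{array}{lll}
t\in[0,1]:&Y_t=q^2+M_t(e_1+e_2),&k_t=(3-b'_t+rM_t)\,e_2,\\[2pt]
t\in(1,2]:&Y_t=q^1+\sigma^{-1}I(2-t)(q^2-q^1),&k_t=0,\\[2pt]
t\in(2,3]:&Y_t=q^1,&k_t=\kappa(t-2)\,e_1,\\[2pt]
t>3:&Y_t=(4-t)^+q^1,&k_t=0 .
\end{array}
\]
On $[0,1]$ we have $S^{21}=0$, $S^{2l}=M$ for $l\ge3$, $S^{1l}\ge\sigma$ for $l\ne1$, and $S^{il}\ge\sigma-M\ge0$ for $i\ge3$ and $l\ne i$. After time $1$, $Y\in\D$ by convexity. On $[1,2]$ we have $S^{1l}_t\ge I(2-t)$ for $l\ne1$. So \eqref{inverse} defines a reward process with this solution. The variable $|f|_2$ is bounded, and $f_2=-3$ on $[0,1]$.

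\step{2}{The error in mode $1$.}
Let $2^j\le n<2^{j+1}$ with $j\ge j_0$. By \eqref{erreq}, $\delta^l=0$ for $l\ge3$, $\delta^2=0$ on $[1,\infty)$, and $\delta^1\le\sigma$. In particular the penalty of mode $1$ vanishes on $[0,1]$. Thus $\delta^1$ is the deterministic solution of
\begin{equation}\label{d1}
-\dot\delta^1=k^1-n1_{\{t>1\}}\sum_{l\ne1}(\delta^1-S^{1l})^+-r\delta^1\quad\text{on }[0,3],\qquad\delta^1_3=0 .
\end{equation}
Bounding the sum by $m\delta^1$ on $[2-\frac1n,2+\frac1n]$, we get
\[
\delta^1_{2-1/n}\ge c_n:=e^{-2m-2r/n}I(1/n).
\]
The function $c_ne^{-r(2-1/n-t)}$ stays below $I(1/n)$ on $[0,2-\frac1n]$, so it solves the differential equation in \eqref{d1} there. By comparison and \eqref{kappa},
\begin{equation}\label{gap}
\delta^1_t\ge e^{-2m-3r}I(1/n)\ge3a_j,\qquad0\le t\le1 .
\end{equation}

\step{3}{The penalized mode $2$.}
On $[t_j,1]$ we have $Y^{l,n}=g_{2l}$ for $l\ge3$ and $Y^{1,n}=g_{21}+M-\delta^1$. So $Y^{2,n}$ solves there the scalar Lipschitz BSDE with terminal value $0$ and generator
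\[
y\longmapsto-3-ry+n(m-2)(-y)^++n(M_t-\delta^1_t-y)^+ .
\]
Let $y_t$ be the deterministic solution obtained by deleting the last term. Since $m\ge3$, we have $-3/n\le y_t\le0$. By \eqref{al} and $j\ge2$, $3/n\le2a_j$. Hence \eqref{gap} gives $M_t-\delta^1_t-y_t\le0$, and the deleted term vanishes along $y$. By uniqueness, $Y^{2,n}=y$ and $Z^{2,n}=0$ on $[t_j,1]$.

Consequently $|\delta Z|_2^2\ge X:=\int_{t_j}^{t_{j+1}}\nu_t^2\,dt$. We have $X\le a_j\ell_j$. For $t\ge\frac12$,
\[
\E\sin^2\big(2B^1_t/\sqrt{a_j}\big)=\tfrac12\big(1-e^{-8t/a_j}\big)\ge\tfrac14 ,
\]
because $a_j\le\ell_j\le\frac12$. As $\int\chi_j^2=\ell_j/3$, this gives $\E X\ge a_j\ell_j/12$. Therefore
\[
\E\sqrt X\ge\frac{\E X}{\sqrt{a_j\ell_j}}\ge\frac{\eps_{2^j}}{12}\ge\frac{\eps_n}{12}.\qedhere
\]
\end{proof}

\section{The main results}
For $1<p\le2$, let $\mu(p):=\min(\frac12,\frac2p-1)$. Let $\Lambda_p$ be the set of non-negative non-increasing sequences $(\eps_n)_{n\ge1}$ such that
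\[
\sum_n\eps_n^2<\infty\ \ \text{if }p\le\tfrac43,\qquad\sum_nn^{1-p}\eps_n^p<\infty\ \ \text{if }\tfrac43<p<2,\qquad\eps_n\to0\ \ \text{if }p=2 .
\]
Every element of $\Lambda_p$ is $o(n^{-\mu(p)})$, and $n^{-\mu(p)}/\log(n+1)$ belongs to $\Lambda_p$. By the errors in $Y$, $Z$ and $K$ we mean $\|Y-Y^n\|_{\cS^p}$, $\|Z-Z^n\|_{\cM^p}$ and $\|K-K^n\|_{\cS^p}$.

\begin{theorem}\label{main}
Let $m\ge2$, $r>0$ and $1<p\le2$, and fix any costs satisfying $\mathbf{[H2]}$.
\begin{itemize}
\item[(i)] For every $f$ satisfying $\mathbf{[H1]}$, the error in $Y$ is bounded by a sequence in $\Lambda_p$. Conversely, for every $(\eps_n)\in\Lambda_p$ there is a reward process for which this error is at least $\eps_n$ for all large $n$.
\item[(ii)] If $p>\frac85$, or if $m=2$ and $p>\frac43$, both assertions of (i) also hold for the errors in $Z$ and $K$, with one reward process for the three components. In particular, for $p=2$ the three errors tend to zero and can do so arbitrarily slowly.
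\item[(iii)] Let $p\le\frac85$. For every $f$ satisfying $\mathbf{[H1]}$, the errors in $Z$ and $K$ are bounded by a non-increasing sequence in $\ell^4$, hence are $o(n^{-1/4})$. If $m\ge3$ and $(\eps_n)$ is non-increasing with $\sum_nn^{-2/3}\eps_n^{4/3}<\infty$, for instance $\eps_n=n^{-1/4}/\log(n+1)$, there is a reward process for which both errors are at least $\eps_n$ for all large $n$.
\item[(iv)] If $m=2$ and $p\le\frac43$, the errors in $Z$ and $K$ are $O(n^{-1/2})$ for every $f$ satisfying $\mathbf{[H1]}$.
\end{itemize}
\end{theorem}
\begin{proof}
The lower bounds follow from Propositions \ref{exA}, \ref{exB} and \ref{exC}, applied to a constant multiple of $(\eps_n)$, together with \eqref{ZK}.

For the upper bounds, we first show that the non-increasing sequence $(\|\Theta_n\|_p)$ belongs to $\Lambda_p$. By \eqref{theta} and the monotonicity of $\Theta_n$,
\begin{equation}\label{pathwise}
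\Theta_n\le C\xi\min(1,\xi/n)^{1/2}.
\end{equation}
The case $p=2$ follows by dominated convergence. For $\frac43<p<2$, since $\xi\ge1$,
\[
\sum_nn^{1-p}\Theta_n^p\le C\xi^p\sum_{n\le\xi}n^{1-p}+C\xi^{3p/2}\sum_{n>\xi}n^{1-3p/2}\le C\xi^2 ,
\]
and we take expectations. For $p\le\frac43$, Minkowski's inequality and \eqref{theta} give
\[
\sum_n\|\Theta_n\|_{4/3}^2\le\Big\|\Big(\sum_n\Theta_n^2\Big)^{1/2}\Big\|_{4/3}^2\le\frac8\gamma\|\xi\|_2^3 .
\]
With \eqref{errY}, this proves (i). The last assertion of Proposition \ref{error} then gives (iv), and also (ii) for $m=2$, because $(n^{-1/2})\in\Lambda_p$ when $p>\frac43$.

Next, by H\"older's inequality and \eqref{errY},
\[
\|(\xi D_n)^{1/2}\|_{8/5}^2\le C\|\xi\|_2\|\Theta_n\|_{4/3},\qquad\|(\xi D_n)^{1/2}\|_2^2\le C\|\xi\|_2\|\Theta_n\|_2 .
\]
In view of \eqref{errZ}, this proves (iii), and (ii) for $p=2$.

It remains to treat $\frac85<p<2$. The relation $\frac1q+\frac1s=\frac2p$ gives $q\in(\frac43,2)$ at $s=2$. So we can choose two pairs $(q_\pm,s_\pm)$ satisfying it, with $q_\pm\in(\frac43,2)$ and $s_-<2<s_+$. By Young's inequality, for $x,y\ge0$,
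\[
(xy)^{p/2}\le x^{q_-}+x^{q_+}+\min(y^{s_-},y^{s_+}).
\]
Take $x=D_{n'}/n$ and $y=\xi/n$, where $n'\ge n$. Using \eqref{errY} and $\Theta_{n'}\le\Theta_n$, we get
\[
n^{1-p}\sup_{n'\ge n}\E\big[(\xi D_{n'})^{p/2}\big]\le C\sum_\pm n^{1-q_\pm}\E\big[\Theta_n^{q_\pm}\big]+\E\Big[n\min_\pm(\xi/n)^{s_\pm}\Big].
\]
The first term is summable in $n$ by the first part of the proof. So is the second, since
\[
\sum_{n\le\xi}n(\xi/n)^{s_-}+\sum_{n>\xi}n(\xi/n)^{s_+}\le C\xi^2 .
\]
Thus $\big(\sup_{n'\ge n}\|(\xi D_{n'})^{1/2}\|_p\big)_n\in\Lambda_p$, and \eqref{errZ} completes the proof.
\end{proof}

\begin{remark}
Part (iii) determines the order $\frac14$, but not the exact class of sequences. For $m\ge3$, the sequence $n^{-1/4}(\log(n+1))^{-s}$ is a possible lower bound if $s>\frac34$, and is not one if $s\le\frac14$. We do not decide the values in between.
\end{remark}

Finally, we show that the order $\mu(p)$ is not due to the particular choice of $\psi$.

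\begin{theorem}\label{barrier}
Let $m\ge2$ and $r>0$, and assume $\mathbf{[H2]}$. There are $\rho,c>0$, depending only on $m,r,g$, with the following property. For every $1<p\le2$, every $L\ge1$ and every monotone $L$-Lipschitz penalty $P$, there is a reward process with $\|f\|_{\cM^2}\le\rho$ for which any solution $\tilde Y$ of \eqref{pbsde} satisfies
\[
\|Y-\tilde Y\|_{\cS^p}\ge cL^{-\mu(p)} .
\]
The penalty $n\psi$ attains this order: $\|Y-Y^n\|_{\cS^p}\le Cn^{-\mu(p)}$ for all $f$ satisfying $\mathbf{[H1]}$ with $\|f^0\|_{\cM^2}\le\rho$.
\end{theorem}
\begin{proof}
By \eqref{pathwise}, $\Theta_n\le Cn^{-\mu(p)}\xi^{1+\mu(p)}$, and $(1+\mu(p))p\le2$. So the last assertion follows from \eqref{errY}.

For the lower bound we use two pairs of reward processes. Their norms are bounded by a constant $\rho$ which does not depend on $L$. Suppose that each of the four admits a solution of \eqref{pbsde} with error at most $\eta$. It suffices to show that $\eta\ge cL^{-1/2}$ and $\eta\ge cL^{1-2/p}$.

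First, let $f$ and $Y$ be as in the proof of Proposition \ref{exA}, but with $k=0$. Put
\[
\tau:=\frac{e^{-r}}{2L},\qquad\Phi_t:=-\sqrt\tau\,\sin(\pi t/\tau)1_{[0,\tau]}(t)\,e_1,\qquad f':=f+r\Phi-\dot\Phi .
\]
Note that $|\dot\Phi|_2^2=\pi^2/2$. Let $Y'$ be the solution of \eqref{rbsde} for $f'$. The processes $R^i_t:=e^{-rt}(Y'^i_t-Y^i_t-\Phi^i_t)=\E_t[K'^i_\infty-K'^i_t]$ are non-negative supermartingales. At time $\tau/2$ we have $Y'^1\ge Y'^2-g_{12}\ge Y^2-g_{12}=Y^1$. Hence
\[
Y'^1_0-Y^1_0=R^1_0\ge\E R^1_{\tau/2}\ge e^{-r}\sqrt\tau .
\]
By Lemma \ref{blind}, the two penalized solutions differ at time $0$ by at most $L\tau^{3/2}=\frac12e^{-r}\sqrt\tau$. Therefore $2\eta\ge\frac12e^{-r}\sqrt\tau\ge cL^{-1/2}$.

Second, let $N_0:=\lceil4e^rL\rceil$, choose $E\in\F_1$ with $\P(E)=N_0^{-2}$, and put $N:=N_01_E$. Compare the reward processes $0$ and $f^N$, noting that $\|N\|_2=1$. At time $1$ and on $E$, the reflected solutions differ by at least $e^{-r}\bar gN_0$, by Lemma \ref{gain}. The penalized solutions differ there by at most $2\bar gL$, by Lemma \ref{blind}. Therefore
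\[
2\eta\ge\tfrac12e^{-r}\bar g\,N_0^{1-2/p}\ge cL^{1-2/p}.\qedhere
\]
\end{proof}

\end{document}
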